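# Conditions for Source–Channel Separation on Broadcast Channels with Dependent Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— A finite two-receiver broadcast channel is called separating if Gray–Wyner coding followed by channel coding is optimal for the lossless transmission of every pair of dependent memoryless sources. When the input letters have distinct output distributions at one of the receivers, the channel is shown to be separating if and only if superposition coding achieves its private-message capacity region. Among all finite channels, those that are separating under every input cost constraint are shown to be the more-capable channels and one further explicit family. Also characterized are the separating deterministic channels without costs, and the sources for which separation is optimal over every channel.**

## I. Introduction

Let $(S,T)$ be a discrete memoryless source and let $P_{YZ|X}$ be a broadcast channel (BC). All alphabets are finite. An encoder maps $(S^m,T^m)$ to $X^n$. Receiver 1 must recover $S^m$ from $Y^n$, and receiver 2 must recover $T^m$ from $Z^n$, with vanishing error probabilities. Write $R_{\rm jt}(S,T)$ for the infimum of the bandwidth expansions $R=n/m$ at which this is possible.

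A separate design compresses the source into one common and two private bit strings, and sends these with a code for independent messages. Let $\mathcal C$ be the capacity region for common and private rates $(R_0,R_1,R_2)$. By the Gray–Wyner theorem [4], the best such design needs the bandwidth expansion $R_{\rm sep}(S,T)$, defined as the infimum of the $R$ for which

$$\big(I(ST;W),\,H(S|W),\,H(T|W)\big)\in R\,\mathcal C \tag{1}$$

for some $W$. We have $R_{\rm jt}\le R_{\rm sep}$. The BC is *separating* if equality holds for every source.

Han and Costa [2], [3] gave an example in which separation fails. Kramer, Liang and Shamai [1] identified two situations in which it succeeds.

The first concerns channels. If receiver 1 is *more capable*, meaning $I(X;Y)\ge I(X;Z)$ for all $P_X$, then $W=T$ is optimal for every source [1, Thm. 4]; see also [5], [6].

The second concerns sources. Suppose $S-K-T$ is a Markov chain, where $K$ is the Gács–Körner common variable. Then $W=K$ is optimal over semi-deterministic BCs [1, Thm. 3], and Khezeli and Chen [7, Cor. 3] extended this to all BCs.

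We ask how close these two situations are to being the only ones. Our main results are converses to the more-capable theorem: they turn an optimal channel code into a source for which separation fails. Marton's region is not the capacity region in general [10], so the construction must handle arbitrary codes. It uses no formula for $\mathcal C$.

We know of no earlier characterization of this kind. The closest in spirit is Beigi's characterization of the BCs for which time division is optimal [9]. A different notion of separation, with correlated messages as the interface, is studied in [8] and is not treated here.

## II. Conditions for Separation

Logarithms are natural. Only the marginal channels matter, so we take $Y$ and $Z$ conditionally independent given $X$. Define the random rows

$$A=P_{Y|X}(\cdot|X),\qquad B=P_{Z|X}(\cdot|X).$$

Letters with the same pair $(A,B)$ are interchangeable, and we keep only one (a cheapest one, if there are costs). The letters are then the edges of a bipartite graph on the values of $A$ and $B$, called the *input graph*. Let $L$ be the connected component that contains $X$. Receiver 1 *resolves the input* if $A$ determines $X$, and receiver 2 does so if $B$ determines $X$.

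A *cost constraint* is $\frac1n\sum_i \mathrm E\,c(X_i)\le\Gamma$, where $c:\mathcal X\to[0,\infty]$ and $\min c<\Gamma<\infty$. Letters of infinite cost are deleted from the channel. We call $P_X$ *feasible* if $\mathrm E\,c(X)\le\Gamma$. The unconstrained case is $c=0$. A code of cost $\Gamma+o(1)$ can be repaired by appending $o(n)$ cheapest letters, and we do this without comment.

Let $\mathcal C(P)$ be the set of triples achieved by sequences of deterministic codes with independent uniform messages, $H(M_j)=nR_j+o(n)$, vanishing error probability, and time-averaged input distribution tending to $P$. The set $\{(R_0,R_1,R_2,P):(R_0,R_1,R_2)\in\mathcal C(P)\}$ is compact and convex, and $\mathcal C$ is the union of the $\mathcal C(P)$ over feasible $P$.

We use three standard facts [11, Chs. 5, 8]. First, by Marton's theorem, $\mathcal C(P_X)$ contains all nonnegative triples that satisfy

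$$\begin{aligned}
R_0+R_1&\le I(WU;Y),\qquad R_0+R_2\le I(WV;Z)\\
R_0+R_1+R_2&\le \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W)\\
2R_0+R_1+R_2&\le I(WU;Y)+I(WV;Z)-I(U;V|W)
\end{aligned}\tag{2}$$

for some Markov chain $WUV-X-YZ$. Second, all triples in $\mathcal C(P_X)$ satisfy

$$R_0+R_1\le I(X;Y),\quad R_0+R_2\le I(X;Z),\quad R_0+R_1+R_2\le I(X;YZ).\tag{3}$$

Third, let $\mathcal D$ be the *superposition region* of nonnegative pairs $(R_1,R_2)$ such that

$$R_2\le I(W;Z),\quad R_1+R_2\le I(X;Y|W)+I(W;Z),\quad R_1+R_2\le I(X;Y)\tag{4}$$

for some $W-X-YZ$ with feasible $P_X$. By the Körner–Marton theorem, $(R_2,R_1,0)\in\mathcal C$ if and only if $(R_1,R_2)\in\mathcal D$. By El Gamal's theorem, $\mathcal D$ is the private-message capacity region if receiver 1 is more capable.

*Theorem 1:* Fix a cost constraint, possibly none, and suppose that at least one receiver resolves the input. The following are equivalent.

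(a) The BC is separating.

(b) Possibly after exchanging the receivers, the private-message capacity region $\{(R_1,R_2):(0,R_1,R_2)\in\mathcal C\}$ equals $\mathcal D$.

(c) Possibly after exchanging the receivers, every source satisfies

$$R_{\rm jt}(S,T)=\inf\{R:(H(S|T),H(T))\in R\,\mathcal D\}.\tag{5}$$

The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold for every BC.

*Remark 1:* Formula (5) is the region of [1, Thm. 4] with a general bandwidth expansion. Thus, if a receiver resolves the input, no other formula can arise from a separation theorem valid for all sources. The new implication is (a)$\Rightarrow$(b). The others follow from the method of [7].

If neither receiver resolves the input, there are further separating channels. Call a BC *balanced* if

- every component of its input graph is a complete bipartite graph, and
- $I(X;Y)=I(X;Z)$ for every $P_X$ that uses at most one letter from each component.

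The Gray–Wyner network is balanced, and it remains so if its private links are made noisy.

*Theorem 2:* Consider a balanced BC. Suppose that there is no cost constraint, or that every component is a star. Then the BC is separating, and $R_{\rm jt}(S,T)$ is the infimum of the $R$ for which

$$\begin{aligned}
I(ST;W)+H(S|W)&\le R\,I(X;Y)\\
I(ST;W)+H(T|W)&\le R\,I(X;Z)\\
I(ST;W)+H(S|W)+H(T|W)&\le R\min\{I(X;Y)+I(X;Z|L),\ I(X;Z)+I(X;Y|L)\}
\end{aligned}\tag{6}$$

for some $P_{W|ST}$ and some feasible $P_X$.

The next result is a single-letter classification that makes no assumption on the channel.

*Theorem 3:* A BC is separating under every cost constraint if and only if

(i) one receiver is more capable than the other, or

(ii) the BC is balanced and every component of its input graph is a star.

In particular, if a receiver resolves the input, then the BC is separating under every cost constraint if and only if (i) holds.

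*Remark 2:* The converses rest on the following idea. Interference from the first message gives receiver 2 free information about a very noisy copy of the codeword. If this copy is made part of $T$, a joint code can use that information. A Gray–Wyner encoder gains almost nothing from so weak a dependence. The resulting sources may have large alphabets.

*Remark 3:* We do not settle the case of a single fixed constraint when the BC is noisy and neither receiver resolves the input. There, Theorems 1 and 2 give sufficient conditions and Lemma 5 gives a necessary one.

## III. Examples

In this section there is no cost constraint unless we say otherwise.

### A. Binary-Input and Parallel BCs

Theorem 1 covers every binary-input BC, and almost every BC on given alphabets. It also gives a quick test: if a receiver resolves the input, separation fails for some source whenever the sum capacity exceeds both single-user capacities.

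For example, let $X=(X_1,X_2)$ be two bits, let $Y=X_1$, and let $Z$ consist of $X_2$ and a copy of $X_1$ that is erased with probability $e$. This is a product of two degraded BCs. For $0<e<1$, receiver 2 resolves the input, and the sum rate of 2 bits exceeds $\max\{1,2-e\}$ bits. The BC is therefore not separating, although it is separating at $e=0$ and at $e=1$. In particular, [1, Thm. 4] does not extend to parallel channels.

Next, let one receiver have a binary symmetric channel and the other a binary erasure channel. Superposition coding is optimal for all parameters [12], so the BC is separating. For those parameters at which neither receiver is more capable, Theorem 3 shows that some cost constraint destroys this property.

### B. Deterministic BCs

We need a standard double-Markovity fact.

*Lemma 1:* Suppose that some $W$ satisfies

$$\begin{gathered}
I(ST;W)+H(S|W)\le H(S),\qquad I(ST;W)+H(T|W)\le H(T)\\
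I(ST;W)+H(S|W)+H(T|W)\le H(ST).
\end{gathered}\tag{7}$$

Then $S-K-T$ is a Markov chain.

*Proof:* The inequalities say that $I(T;W|S)=I(S;W|T)=I(S;T|W)=0$. By the first two, $P_{W|ST}(\cdot|s,t)$ depends only on $K$ on the support of the source. By the third, $I(S;T)\le I(S;W)\le H(K)$. Hence $I(S;T|K)=I(S;T)-H(K)=0$. ■

*Theorem 4:* A deterministic BC without costs is separating if and only if every component of its input graph is complete bipartite.

*Proof:* If $P_X$ uses at most one letter per component, then $I(X;Y)=H(X)=I(X;Z)$. Sufficiency thus follows from Theorem 2.

For necessity we follow the idea of [2, Example 2]. Let $(S,T)$ be distributed as $(Y,Z)$ under a uniform input. Uncoded transmission gives $R_{\rm jt}\le1$. If $R_{\rm sep}\le 1$, then some triple in (1) satisfies (3) for some $P_X$. The entries of this triple sum to at least $H(ST)=\log|\mathcal X|$, so $P_X$ is uniform and (7) holds. By Lemma 1, $Y$ and $Z$ are independent given their component. Each component is therefore complete. ■

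### C. Markov Sources

*Theorem 5:* A source satisfies $R_{\rm jt}=R_{\rm sep}$ over every BC without costs if and only if $S-K-T$ is a Markov chain.

*Proof:* Sufficiency is [7, Cor. 3]. Suppose the chain does not hold, so that $H(S),H(T)>0$. The Gray–Wyner triples form a compact set. By Lemma 1 there is an $\eta>0$ such that no $W$ satisfies (7) even after its right-hand sides are multiplied by $1+\eta$.

Consider the deterministic BC whose inputs are the jointly typical pairs $(s^k,t^k)$ and whose outputs are $s^k$ and $t^k$. Let the typicality tolerance tend to zero slowly with $k$. The alphabets of $Y$, $Z$ and $X$ have log-sizes $kH(S)+o(k)$, $kH(T)+o(k)$ and $kH(ST)+o(k)$. By (3), $R_{\rm sep}\ge(1+\eta-o(1))/k$.

Now send each typical $k$-block uncoded, and send a fixed letter for an atypical block. Fano's inequality gives $H(S^k|Y)+H(T^k|Z)=o(k)$. Slepian–Wolf indices at these rates can be sent by time division with $o(1)$ further channel uses per block. Hence $R_{\rm jt}\le(1+o(1))/k<R_{\rm sep}$ for large $k$. ■

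## IV. Proof of Theorem 1

### A. Sufficiency

Apply (2) to $n$ uses of the BC with constant $W$ and $(U,V)=(S^m,T^m)$. This shows that

$$\tfrac1n\big(0,\ [I(S^m;Y^n)-mI(S;T)]^+,\ I(T^m;Z^n)\big)\in\mathcal C.$$

By Fano's inequality, reliable transmission at expansion $R$ implies $(0,H(S|T),H(T))\in R\,\mathcal C$, as in [7, Thm. 6]. Under (b), this says that $(H(S|T),H(T))\in R\,\mathcal D$.

Conversely, this last condition implies (1) with $W=T$, by the Körner–Marton theorem. This proves (b)$\Rightarrow$(c)$\Rightarrow$(a).

### B. A Consequence of Separation

Let $\Delta=\{(\alpha,\beta):\alpha<1,\ \beta<1,\ \alpha+\beta>1\}$. Fix $(\alpha,\beta)\in\Delta$ and define

$$g(S,T)=\inf_W\big[I(ST;W)+\alpha H(S|W)+\beta H(T|W)\big],\qquad h=\max_{\mathcal C}\,[R_0+\alpha R_1+\beta R_2].$$

From (1) we have $g(S,T)\le R_{\rm sep}(S,T)\,h$. A triple that attains $h$ is called *mixed* if $R_1>0$ and $R_2>0$.

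For independent pairs $(S_1,T_1)$ and $(S_2,T_2)$, we have

$$g(S_1S_2,T_1T_2)\ge g(S_1,T_1)+g(S_2,T_2).\tag{8}$$

To see this, apply the chain rule and use $(W,S_1,T_1)$ as the auxiliary variable of the second pair. Also $g(N,N)=H(N)$, $g(N,0)=\alpha H(N)$ and $g(0,N)=\beta H(N)$.

The next lemma uses systematic coding in the sense of [13].

*Lemma 2:* Suppose the BC is separating and $h$ has a mixed maximizer. Let $X^n$ be a function of finite random variables $(U,V)$, and let it meet the cost constraint. Then

$$g(U,V)-\alpha H(U|Y^n)-\beta H(V|Z^n)\le nh.\tag{9}$$

*Proof:* Let $(R_0,R_1,R_2)$ be a mixed maximizer. For large $\tau$, choose $N_0,N_1,N_2$, independent of each other and of $(U,V)$, with entropies

$$\tau R_0,\qquad \tau R_1-H(U|Y^n),\qquad \tau R_2-H(V|Z^n).$$

Let $S=(U,N_0,N_1)$ and $T=(V,N_0,N_2)$.

For each source letter, first send $X^n$ uncoded. Then use a channel code at the rates $(R_0,R_1,R_2)$ to send the compressed $N_j$, together with Slepian–Wolf indices for $U$ given $Y^n$ and for $V$ given $Z^n$. This needs arbitrarily little more than $\tau$ further uses per source letter. Hence $R_{\rm sep}=R_{\rm jt}\le n+\tau$, and $g(S,T)\le(n+\tau)h$.

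On the other hand, (8) gives

$$g(S,T)\ge g(U,V)+\tau h-\alpha H(U|Y^n)-\beta H(V|Z^n).$$

Comparing the two bounds proves (9). ■

### C. A Weakly Dependent Source

Part (i) of the next lemma is a hypercontractive inequality [14] in its information form [15]. We need it uniformly in the input distribution.

*Lemma 3:* There is a binary-output channel $P_{F|B}$ such that, for every $P_B$:

(i) $\alpha I(B;W)+\beta I(F;W)\le I(BF;W)$ for every $W$ jointly distributed with $(B,F)$;

(ii) if $F-B-Z$ is a Markov chain, then $I(F;Z)>0$ unless $B$ is constant.

*Proof:* The values of $B$ are distinct distributions on $\mathcal Z$. So there is a $\psi:\mathcal Z\to[0,1]$ for which $\varphi(b)=\mathrm E[\psi(Z)|B=b]$ is injective. For $0<\rho\le1/2$, put

$$P_{F|B}(1|b)=\tfrac12+\rho\big(\varphi(b)-\tfrac12\big).$$

Then $\mathrm{Cov}(F,\psi(Z))=\rho\,\mathrm{Var}\,\varphi(B)$, which gives (ii).

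For (i), let $P$ be the law of $(B,F)$ and let $Q$ be any other law. Put

$$p=P_F(1),\qquad q=Q_F(1),\qquad q'=\textstyle\sum_bQ_B(b)P_{F|B}(1|b).$$

Then $p,q'\in[1/4,3/4]$, and Pinsker's inequality gives $(q'-p)^2\le\rho^2D(Q_B\|P_B)/2$. Let $d(\cdot\|\cdot)$ be the binary divergence and let $\gamma=1/\beta-1>0$. We have

$$\begin{aligned}
d(q\|p)&=d(q\|q')+(q-q')\log\frac{q'(1-p)}{p(1-q')}+d(q'\|p)\\
&\le d(q\|q')+6|q-q'|\,|q'-p|+6(q'-p)^2\\
&\le(1+\gamma)\,d(q\|q')+\Big(6+\frac{9}{2\gamma}\Big)(q'-p)^2.
\end{aligned}$$

The last step uses $6xy\le2\gamma x^2+9y^2/(2\gamma)$ and $2(q-q')^2\le d(q\|q')$. By convexity, $d(q\|q')\le D(Q\|P)-D(Q_B\|P_B)$.

Choose $\rho$ so small that $\beta\big(6+9/(2\gamma)\big)\rho^2/2\le1-\alpha$. Then

$$\alpha D(Q_B\|P_B)+\beta D(Q_F\|P_F)\le D(Q\|P).$$

Set $Q=P_{BF|W=w}$ and average over $w$. ■

The symbols of a codeword are dependent, so Lemma 3 does not simply tensorize. We therefore observe only a small fraction of the coordinates, at a scale where further conditioning changes little. The choice of scale follows the pigeonhole argument of correlation rounding [16].

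*Lemma 4:* For each $\epsilon>0$ there is a $\theta>0$ such that the following holds for all large $n$. Let $X^n$ be a function of independent $M_0,M_1,M_2$, with $H(B^n|M_0M_2)\ge\epsilon n$. Then there is a finite random variable $\widetilde F$, obtained by passing $X^n$ through a separate channel, such that

$$g(M_0M_1,\,M_0M_2\widetilde F)-\beta H(\widetilde F|Z^nM_0M_2)\ge H(M_0)+\alpha H(M_1)+\beta H(M_2)+\theta n.\tag{10}$$

*Proof:* Write $M=(M_0,M_2)$. Generate $F^n$ from $B^n$ by independent uses of the channel in Lemma 3. For an $\ell<n$ to be chosen later, take $\widetilde F=F^\ell$, $U=(M_0,M_1)$ and $V=(M,F^\ell)$.

*Step 1: a lower bound on $g$.* For every $W$, the chain rule gives

$$\begin{aligned}
&I(UV;W)+\alpha H(U|W)+\beta H(V|W)\\
&=\big[I(M_0;W)+(\alpha+\beta)H(M_0|W)\big]+\big[I(M_2;W|M_0)+\beta H(M_2|WM_0)\big]\\
&\qquad+I(M_1F^\ell;W|M)+\alpha H(M_1|WM_0)+\beta H(F^\ell|WM)\\
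&\ge H(M_0)+\beta H(M_2)+I(M_1F^\ell;W|M)+\alpha H(M_1|WM)+\beta H(F^\ell|WM).
\end{aligned}\tag{11}$$

Put $E_i=(M,B^{i-1},F^{i-1})$. Since $B^\ell$ is a function of $(M,M_1)$, Lemma 3(i) gives

$$\begin{aligned}
I(M_1F^\ell;W|M)&=\sum_{i=1}^\ell I(B_iF_i;W|E_i)+I(M_1;W|E_{\ell+1})\\
&\ge\alpha\Big[\sum_{i=1}^\ell I(B_i;W|E_i)+I(M_1;W|E_{\ell+1})\Big]+\beta\sum_{i=1}^\ell I(F_i;W|E_i).
\end{aligned}\tag{12}$$

Given $(M,B^{i-1})$, the string $F^{i-1}$ is independent of $(M_1,B_i,F_i)$. Therefore

$$\begin{aligned}
I(B_i;W|E_i)&\ge I(B_i;W|MB^{i-1})\\
I(M_1;W|E_{\ell+1})&\ge I(M_1;W|MB^\ell)\\
I(F_i;W|E_i)&\ge H(F_i|MB^{i-1})-H(F_i|WMF^{i-1}).
\end{aligned}$$

The bracket in (12) is thus at least $I(M_1;W|M)$. Substituting into (11), we obtain

$$g(U,V)\ge H(M_0)+\alpha H(M_1)+\beta H(M_2)+\beta\sum_{i=1}^\ell H(F_i|MB^{i-1}).\tag{13}$$

This holds for every ordering of the $n$ coordinates. It remains to find an ordering and an $\ell$ for which

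$$G=\sum_{i=1}^\ell H(F_i|MB^{i-1})-H(F^\ell|Z^nM)$$

is at least a constant multiple of $n$.

*Step 2: a random ordering.* Choose the ordering uniformly at random. For $0\le k<n$, let $e_k$, $\xi_k$ and $\iota_k$ be the respective averages of

$$H(B_{k+1}|MB^k),\qquad H(F_{k+1}|MB^k),\qquad I(F_{k+1};Z_{k+1}|MB^k).$$

By symmetry, these averages are unchanged if the index $k+1$ is replaced by any $i>k$. In particular, $e_k$ and $\xi_k$ are non-increasing in $k$.

Let $\lambda=\log(2|\mathcal X|)$. For $k<\ell$ we have

$$H(F^\ell|Z^nM)\le k\lambda+\sum_{i=k+1}^{\ell}H(F_i|Z_iMB^k).$$

The average $\bar G$ of $G$ therefore satisfies

$$\bar G\ge(\ell-k)\big[\iota_k-(\xi_k-\xi_\ell)\big]-k\lambda.\tag{14}$$

*Step 3: the choice of scale.* We may assume $\epsilon\le\lambda$. Since $\epsilon n\le\sum_je_j\le k\lambda+ne_k$, we have $e_k\ge\epsilon/2$ whenever $k\le\epsilon n/(2\lambda)$.

By Lemma 3(ii) and compactness, $I(F;Z)$ has a positive minimum $\mu$ over the $P_B$ with $H(B)\ge\epsilon/4$. Thus $H(B)\le\epsilon/4+(\lambda/\mu)I(F;Z)$ for all $P_B$. Apply this conditionally on $(M,B^k)$ and the ordering. With $\eta=\epsilon\mu/(8\lambda)$, we get

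$$\iota_k\ge2\eta\qquad\text{for all }k\le\epsilon n/(2\lambda).$$

Choose integers $\nu$ and $t$ with $(\nu-1)\eta\ge\lambda+1$ and $t\eta\ge\log2$. Put

$$k_0=\big\lfloor\epsilon n/(2\lambda\nu^t)\big\rfloor,\qquad k_j=\nu^jk_0\quad(0\le j\le t).$$

Because $0\le\xi_k\le\log2$, some $j<t$ has $\xi_{k_j}-\xi_{k_{j+1}}\le\eta$. Taking $k=k_j$ and $\ell=k_{j+1}$ in (14) gives

$$\bar G\ge k_j\big[(\nu-1)\eta-\lambda\big]\ge k_0.$$

Some ordering therefore has $G\ge k_0$. For large $n$, (10) follows from (13) with $\theta=\beta\epsilon/(4\lambda\nu^t)$. ■

*Lemma 5:* Suppose the BC is separating and $(\alpha,\beta)\in\Delta$. Every sequence of codes that meets the cost constraint and achieves a mixed maximizer of $h$ satisfies

$$H(A^n|M_0M_1)=o(n),\qquad H(B^n|M_0M_2)=o(n).\tag{15}$$

If a receiver resolves the input, then there is no mixed maximizer.

*Proof:* Suppose that $H(B^n|M_0M_2)\ge\epsilon n$ along a subsequence. Take $U=(M_0,M_1)$ and $V=(M_0,M_2,\widetilde F)$ from Lemma 4. By Fano's inequality,

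$$H(U|Y^n)=o(n),\qquad H(V|Z^n)\le H(\widetilde F|Z^nM_0M_2)+o(n).$$

By (10), the left-hand side of (9) is then at least $nh+\theta n-o(n)$. This contradicts Lemma 2. The statement about $A^n$ follows by exchanging the receivers.

If $B$ determines $X$, then

$$nR_1-o(n)\le I(M_1;X^n|M_0M_2)\le H(B^n|M_0M_2)=o(n),$$

which contradicts $R_1>0$. If $A$ determines $X$, the same argument contradicts $R_2>0$. ■

### D. Necessity

Assume (a), and write $h=h(\alpha,\beta)$. Define

$$h_1(\alpha)=\max_{(R_0,R_1,0)\in\mathcal C}[R_0+\alpha R_1],\qquad h_2(\beta)=\max_{(R_0,0,R_2)\in\mathcal C}[R_0+\beta R_2].$$

Let $C_0$ be the largest common rate, so that $h_1,h_2\ge C_0$. Exchanging the receivers if necessary, assume $h_1(1)\ge h_2(1)$. By Lemma 5, $h=\max\{h_1,h_2\}$ on $\Delta$.

Suppose that $h_1(\alpha)<h_2(\beta)$ at some point of $\Delta$. Then $h_2(\beta)>C_0$, so its maximizer has $R_2>0$. Hence $h_2(\beta)<h_2(1)\le h_1(1)$. By continuity, some $\alpha'\in(\alpha,1)$ satisfies

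$$h_1(\alpha')=h_2(\beta)>C_0.$$

The maximizers of $h_1(\alpha')$ and $h_2(\beta)$ both attain $h(\alpha',\beta)$. The first has $R_1>0$ and the second has $R_2>0$, so their midpoint is mixed. Since $(\alpha',\beta)\in\Delta$, this contradicts Lemma 5.

Thus $h(\alpha,\beta)=h_1(\alpha)$ on $\Delta$. Letting $\beta\to1$, we find that every $(0,R_1,R_2)\in\mathcal C$ satisfies

$$\alpha R_1+R_2\le h_1(\alpha)=\max_{(R_1',R_2')\in\mathcal D}[\alpha R_1'+R_2'],\qquad 0\le\alpha\le1.$$

The region $\mathcal D$ is compact, convex and downward closed, and it contains $(h_1(1),0)$. Its supporting inequalities with a larger weight on $R_1$ therefore follow from the case $\alpha=1$. Hence $(R_1,R_2)\in\mathcal D$. The reverse inclusion holds because a common message can carry private data. This proves (b). ■

## V. Proof of Theorem 2

*Achievability.* The right-hand sides of (6) depend on $P_X$ only through $P_A$ and $P_B$. Since the components are complete, we may replace $P_X$ by the distribution that has the same two marginals and makes $A$ and $B$ independent given $L$. If the components are stars, this does not change $P_X$, so feasibility is preserved. Now take $(W,U,V)=(L,A,B)$ in (2). This shows that (6) implies (1).

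*Converse.* We use an auxiliary receiver, in the spirit of [17]. A *transversal* is a choice of one letter from each component. For an input supported on a transversal, $I(X;Y)$ depends only on $P_L$ and the chosen values of $A$. Likewise, $I(X;Z)$ depends only on $P_L$ and the chosen values of $B$. These two informations are equal, and all combinations of choices occur. Both are therefore the same function $f(P_L)$ for all transversals.

Fix one transversal. Let $J$ be the output of a separate copy of $P_{Y|X}$ whose input is the transversal's letter in component $L$. Then $I(X;J)=f(P_L)$.

Any $X$ can be written as $\Theta(L)$, where $\Theta$ is a random transversal independent of $L$. Hence

$$I(L;Y)\le I(L;Y|\Theta)=f(P_L)\le I(X;Y).$$

For every $P_X$, we conclude that

$$0\le I(X;Y)-I(X;J)\le I(X;Y|L).\tag{16}$$

The same holds with $Z$ in place of $Y$.

Consider a reliable sequence of codes, and let $X$ have the time-averaged input distribution. Let $\Omega$ be either constant or $S^m$, and put $Q_i=(\Omega,Y^{i-1},J_{i+1}^n)$. Telescoping $I(X^n;Y^iJ_{i+1}^n|\Omega)$ over $i$ gives

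$$I(X^n;Y^n|\Omega)-I(X^n;J^n|\Omega)=\sum_{i=1}^n\big[I(X_i;Y_i|Q_i)-I(X_i;J_i|Q_i)\big].$$

By (16), this quantity lies between $0$ and $nI(X;Y|L)$.

Define $r_0=I(S^mT^m;J^n)$, $r_1=H(S^m|J^n)$ and $r_2=H(T^m|J^n)$. Fano's inequality and the case $\Omega=S^m$ give

$$r_1\le I(S^m;Y^n)-I(S^m;J^n)+o(m)\le I(X^n;Y^n)-I(X^n;J^n)+o(m).$$

Since $r_0\le I(X^n;J^n)$, we obtain

$$r_0+r_1\le nI(X;Y)+o(m),\qquad r_1\le nI(X;Y|L)+o(m).\tag{17}$$

The same bounds hold with $(r_2,Z)$ in place of $(r_1,Y)$.

Finally, let $i$ be uniform on $\{1,\dots,m\}$, and put $W=(J^n,S^{i-1},T^{i-1},i)$ and $(S,T)=(S_i,T_i)$. Then

$$I(ST;W)=r_0/m,\qquad H(S|W)\le r_1/m,\qquad H(T|W)\le r_2/m.$$

So (17) and its counterpart imply (6) up to $o(1)$. We may take $|\mathcal W|\le|\mathcal S||\mathcal T|+2$, and compactness removes the $o(1)$ terms. ■

## VI. Proof of Theorem 3

Condition (i) suffices by El Gamal's theorem and the implication (b)$\Rightarrow$(a) of Theorem 1. Condition (ii) suffices by Theorem 2.

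For necessity, suppose the BC is separating under every cost constraint. Since infinite costs are allowed, its restriction to any subset of the letters has the same property. For such a restriction, define

$$h_P(\alpha,\beta)=\max_{\mathcal C(P)}\,[R_0+\alpha R_1+\beta R_2].$$

*Lemma 6:* Let $P$ have full support, and let $(\alpha,\beta)\in\Delta$ satisfy $h_P(\alpha,\beta)>\max\{I(X;Y),I(X;Z)\}$ under $P$. Then there is a cost constraint for which $P$ is feasible and $h=h_P$. Every maximizer in $\mathcal C(P)$ is mixed.

*Proof:* The map $P'\mapsto h_{P'}$ is concave, so it has a supergradient $c$ at the interior point $P$. Add a constant to make $c$ nonnegative. If $c$ is constant, impose no constraint. Otherwise take $\Gamma=\mathrm E_Pc>\min c$. In both cases $h_{P'}\le h_P$ for all feasible $P'$.

By (3), a triple in $\mathcal C(P)$ with $R_1=0$ or $R_2=0$ has weighted sum at most $\max\{I(X;Y),I(X;Z)\}$. It is therefore not a maximizer. ■

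### A. Subsets on Which a Receiver Resolves the Input

We claim that on such a subset one receiver is more capable. Put $\delta(P)=I(X;Y)-I(X;Z)$. If the claim fails, there are full-support distributions with $\delta(P_+)>0>\delta(P_-)$. Some mixture $P=\pi P_++(1-\pi)P_-$ with $0<\pi<1$ then has $\delta(P)=0$.

Use randomized time division [18]. That is, let $W\in\{+,-\}$ select the term of the mixture. Take $U=X$ when $W=+$ and $V=X$ when $W=-$, and let each be constant otherwise. By (2), $\mathcal C(P)$ contains a triple with sum

$$\min\big\{I(X;Y)-(1-\pi)\delta(P_-),\ I(X;Z)+\pi\delta(P_+)\big\}>I(X;Y)=I(X;Z).$$

Lemma 6 therefore applies for $\alpha=\beta$ close to 1, and it produces a mixed maximizer. This contradicts Lemma 5. The claim follows, and with it the last sentence of Theorem 3.

### B. Paths with Three Edges

Suppose the input graph contains the letters $(a_0,b_0)$, $(a_1,b_0)$ and $(a_0,b_1)$, where $a_0\ne a_1$ and $b_0\ne b_1$. Restrict the BC to these letters. Let $P$ give them the probabilities $1-\epsilon_1-\epsilon_2$, $\epsilon_1$ and $\epsilon_2$.

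The informations $I(A;Y)$ and $I(B;Z)$ are concave functions of $\epsilon_1$ and $\epsilon_2$, respectively. They vanish at zero and are positive on $(0,1)$. For small $\sigma>0$, we can thus choose $\epsilon_1,\epsilon_2=O(\sigma)$ so that $I(A;Y)=I(B;Z)=\sigma$. The chi-square bound gives

$$I(A;B)\le\frac{\epsilon_1\epsilon_2}{(1-\epsilon_1)(1-\epsilon_2)}=O(\sigma^2).$$

Take $\alpha=\beta=2/3$. By (2) with $(U,V)=(A,B)$, we have $(0,\sigma-I(A;B),\sigma)\in\mathcal C(P)$. Hence $h_P>\sigma$ for small $\sigma$, and we impose the constraint given by Lemma 6.

We next bound $g(A,B)$. Let $\kappa(q,p)=q\log(q/p)-q+p$, which satisfies

$$\frac{(q-p)^2}{2\max\{p,q\}}\le\kappa(q,p)\le\frac{(q-p)^2}{p}.$$

For small $\epsilon$ and all $q\in[0,1]$, we have $\kappa(1-q,1-\epsilon)\le\frac12\kappa(q,\epsilon)$. If $q,\epsilon\le1/5$, this follows from the displayed bounds. If $q\ge1/5$, the left-hand side is at most $5/4$, while $\kappa(q,\epsilon)\ge\kappa(1/5,\epsilon)\to\infty$ as $\epsilon\to0$. Consequently

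$$d(q\|\epsilon)=\kappa(q,\epsilon)+\kappa(1-q,1-\epsilon)\le\tfrac32\kappa(q,\epsilon).$$

For any $Q$ on the three letters, $D(Q\|P)=\sum_x\kappa(Q(x),P(x))$. It follows that

$$\tfrac23\big[D(Q_A\|P_A)+D(Q_B\|P_B)\big]\le D(Q\|P).$$

Averaging over $Q=P_{AB|W=w}$ gives $g(A,B)\ge\frac23[H(A)+H(B)]$. Lemma 2 with $n=1$ and $(U,V)=(A,B)$ now yields $h_P\ge4\sigma/3$.

On the other hand, by (3), every triple in $\mathcal C(P)$ satisfies

$$R_0+\tfrac23(R_1+R_2)\le\tfrac43\sigma-\tfrac13R_0.$$

The maximizer is therefore $(0,\sigma,\sigma)$. Consider a sequence of codes that achieves it with average input distribution tending to $P$. Lemma 5 gives

$$I(Y^n;Z^n)\le I(A^n;B^n)\le H(M_0)+H(A^n|M_0M_1)+H(B^n|M_0M_2)=o(n).$$

By Fano's inequality, $I(X^n;Y^n)\ge n\sigma-o(n)$. Since $H(Y^n|X^n)=nH(Y|X)+o(n)$, this gives $H(Y^n)\ge nH(Y)-o(n)$. In the same way, $H(Z^n)\ge nH(Z)-o(n)$. Also $H(Y^nZ^n)\le nH(YZ)+o(n)$. Hence $I(Y;Z)=0$ under $P$.

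But recall that the $a_j$ and $b_j$ are output distributions. We have

$$P_{YZ}(y,z)-P_Y(y)P_Z(z)=-\epsilon_1\epsilon_2\,[a_1(y)-a_0(y)]\,[b_1(z)-b_0(z)],$$

which is not identically zero. This contradiction shows that the input graph has no path with three edges. Being bipartite, it is a disjoint union of stars.

### C. Disjoint Unions of Stars

If a receiver resolves the input, then (i) holds by Sec. VI-A. Otherwise, some star has two letters with the same $A$, and some star has two letters with the same $B$.

Take any transversal, and add to it a second letter from a star of the first kind. Receiver 2 resolves the input on the enlarged set. A uniform input on the two letters of that star gives $I(X;Y)=0<I(X;Z)$. By Sec. VI-A, receiver 2 is therefore more capable on the enlarged set, and in particular on the transversal.

Using a star of the second kind shows that receiver 1 is also more capable on the transversal. Thus $I(X;Y)=I(X;Z)$ for every input supported on a transversal, and (ii) holds. ■
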